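\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title{The optimal dimension-free rate of randomized black-box linear-solve methods for strongly convex-strongly concave bilinear saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best dimension-free linear rate at which black-box linear solves can find the saddle point of $F(x)+\ip{Ax}{y}-G(y)$. The functions $F$ and $G$ are known, strongly convex and smooth, with condition numbers at most $\kappa$. In each round, a method chooses arbitrary matrices $P\succ0$ and $Q\succeq0$. It receives the exact solutions of up to $(m+n)^{1/3}$ systems with matrix $P+A^TQA$, together with their images under $A\in\R^{m\times n}$, and it has no other access to $A$. The model contains semi-implicit accelerated schemes, Newton and reweighted least-squares steps, and randomized sketching. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every $N$, and in sufficiently large dimension, we construct a random instance with separable $F$ and $G$ on which every randomized $N$-round method has relative error at least $\rho^{N+1}/2$ with high probability. Peaceman--Rachford splitting attains $\rho^N$ with one fixed matrix. Hence adaptive reweighting and randomization do not improve the dimension-free rate at all. The proof gives no polynomial bound on the dimension.
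\end{abstract}

\section{Introduction}

We are concerned with the number of linear systems that must be solved to approximate the solution $z^*=(x^*,y^*)$ of
\begin{equation}\label{ques}
\min_{x\in\R^n}\max_{y\in\R^m}\ \mathcal L(x,y)=F(x)+\ip{Ax}{y}-G(y),
\end{equation}
where $F$ and $G$ are smooth and strongly convex. In many models $F$ and $G$ are given by simple formulas, and the data sit in the coupling matrix $A$. The expensive operation is then a weighted solve
\begin{equation}\label{solve}
x=(P+A^TQA)^{-1}(p+A^Tq),\qquad P\succ0,\quad Q\succeq0 .
\end{equation}
Three families of methods are built on this operation.

\textbf{Semi-implicit acceleration.} \citet{HF25} apply Nesterov's extrapolation to $F$ and $G$ and treat the coupling implicitly. Each iteration is one solve \eqref{solve} in which $P$ and $Q$ are fixed multiples of the identity. The resulting rate does not depend on $A$. A convex-concave counterpart is given in \citet{HF26}.

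\textbf{Newton-type methods.} A Newton step for $F(x)+G^*(Ax)$ is a solve \eqref{solve} with $P=\nabla^2F(x)$ and $Q=\nabla^2G^*(Ax)$. Semismooth Newton methods, iteratively reweighted least squares, variable-metric splitting and interior point methods use other adaptive weights. Reweighting can be very effective. It solves every quadratic instance in one step, and it leads to fast algorithms for generalized self-concordant losses \citep{MBR19} and for $\ell_1$ and $\ell_\infty$ regression \citep{EV19}.

\textbf{Randomized sketching.} Solving \eqref{solve} for several random right-hand sides yields estimates of leverage scores and low-rank approximations, which can guide the next choice of weights. \citet{LS19} use such estimates to reduce the number of solves in linear programming.

Rescaling $x$ and $y$ preserves the form of \eqref{solve}, so we normalize both strong convexity constants to one.

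\begin{assumption}\label{ass}
$F$ and $G$ are $1$-strongly convex and $\kappa$-smooth, where $\kappa>1$.
\end{assumption}

Under Assumption~\ref{ass}, the method of \citet{HF25} reduces the squared distance to $z^*$ at the rate $1-1/\sqrt\kappa$. Peaceman--Rachford splitting also uses a fixed matrix, and it reduces the distance at the rate
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
\]
\citep{LM79,GB17}. Neither method adapts its linear system to the curvature of $F$ and $G$. Once a linear solve is paid for in every iteration, can a better choice of the system beat $\sqrt\kappa$? We show that, for rates independent of the dimension, no adaptive or randomized choice improves on $\rho$. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\caption{Dimension-free linear rates for the distance to $z^*$, per round of solves}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
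\hline
Reference & Weights & Rate\\
\hline
\citet{HF25} & fixed, scalar & at most $(1-1/\sqrt\kappa)^{1/2}$\\
\citet{GB17} & fixed, scalar & at most $\rho$\\
This paper & arbitrary, adaptive, randomized & at least $\rho$\\
\hline
\end{tabular}
\end{table}

Existing lower bounds concern other forms of access. \citet{ZHZ22} and \citet{KB24} treat first-order methods that multiply by $A$ and $A^T$, and \citet{DEM26} treat randomized matrix-vector algorithms for linear systems. Bounds of this kind are usually proved on quadratic instances, which one solve \eqref{solve} settles. \citet{WS16} and \citet{ASS19} allow Euclidean proximal steps or Hessians of a hidden function, but not a global solve with freely chosen weights. The bounds of \citet{TY96} and \citet{AGV22} apply to particular families of interior point methods. We know of no earlier lower bound of order $\sqrt\kappa$ that allows both arbitrary weights and randomization.

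The difficulty is that an exact solve depends on all entries of $A$ at once and may be arbitrarily ill-conditioned. Against a randomized method, the instance cannot be adjusted to the queries. Every answer therefore carries some information about every part of the instance, and the method may try to magnify it.

\textbf{Main contributions.}
\begin{itemize}
\item[(a)] \textbf{A sharp lower bound.} Consider randomized methods that know $F$ and $G$ and access $A$ only through $N$ rounds of exact solves, with one pair of weights and at most $(m+n)^{1/3}$ right-hand sides per round. In sufficiently large dimension, their worst-case relative error is at least $\rho^{N+1}/2$ (Theorem~\ref{th_main}). This matches the upper bound $\rho^N$ up to one round and a factor two. The weights may be dense, although $F$ is quadratic and $G$ is separable and piecewise quadratic. In the same model we obtain an $\Omega(1/N^2)$ bound on the primal-dual gap for smooth convex-concave problems (Corollary~\ref{cor}).
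\item[(b)] \textbf{An analysis of exact solves with a random matrix.} For a Gaussian matrix with a planted chain, we show that one solve advances by at most one link, uniformly over all weights (Lemma~\ref{lem_one}). We also compute the conditional law of the matrix after adaptive solves. Given the planted chain, it is a conditioned Gaussian law multiplied by determinants, and these factors are negligible on the exponential scale (Lemmas~\ref{lem_post}--\ref{lem_change}).
\end{itemize}

Several ingredients come from earlier work. The chain is modelled on the worst-case quadratic of \citet{Nes04}. Hiding a direction by matching low moments is familiar from statistical query bounds \citep{DKS17}. Conditioning a Gaussian matrix on adaptive products is the technique of \citet{Bol14}, and alternating between overlap and information bounds follows \citet{SER18}. The determinants arise as in the Kac--Rice formula \citep{AW09}.

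\textbf{Notations:} We put $d=m+n$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projector onto a subspace $X$ is $\Pi_X$, and $e_k$ is a coordinate vector. The vectors $y_+$ and $y_-$ are the positive and negative parts of $y$. For $z=(x,y)$ we write
\[
Jz=(A^Ty,-Ax),\qquad \|z\|_A^2=\|z\|^2+\kappa^{-1}\|Jz\|^2 .
\]
The \emph{relative error} of $\hat z$ is $\|\hat z-z^*\|/\|z^*\|_A$. Since $\|z^*\|_A\ge\|z^*\|$, our lower bound also holds for $\|\hat z-z^*\|/\|z^*\|$.

\textbf{Organization:} Section~\ref{sec2} defines the methods and recalls the upper bound. Section~\ref{sec3} constructs the hard instance. Section~\ref{sec4} proves the lower bound, and Section~\ref{sec5} lists open questions.

\section{Linear-solve methods and an attainable rate}\label{sec2}

\begin{definition}\label{def}
In one \emph{round}, a method chooses symmetric matrices $P\succ0$ and $Q\succeq0$ and at most $d^{1/3}$ pairs $(p,q)$. For each pair it receives the vector $x$ in \eqref{solve} and the vector $Ax$. An \emph{$N$-round method} is given $F$, $G$ and a random seed, performs $N$ rounds, and outputs $\hat z\in\R^d$. Its queries and its output are arbitrary measurable functions of the information received so far.
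\end{definition}

Taking $P=I$ and $Q=0$ gives products with $A$ and $A^T$. Gradients, Hessians and proximal maps of $F$ and $G$ are free, as is all other computation.

Let $f(z)=F(x)+G(y)$, so that $\nabla f(z^*)+Jz^*=0$. Starting from $z_0=w_0=0$, Peaceman--Rachford splitting reads
\begin{equation}\label{pr}
\tilde w_k=2\prox_{f/\sqrt\kappa}(w_k)-w_k,\qquad
z_{k+1}=(I+J/\sqrt\kappa)^{-1}\tilde w_k,\qquad
w_{k+1}=2z_{k+1}-\tilde w_k .
\end{equation}
If $\tilde w_k=(a,b)$, then $x_{k+1}$ is given by \eqref{solve} with $P=I$, $Q=I/\kappa$, $p=a$ and $q=-b/\sqrt\kappa$, and $y_{k+1}=b+Ax_{k+1}/\sqrt\kappa$. So each iteration is one round. The next estimate is known \citep{GB17}, and we prove it in our normalization.

\begin{theorem}\label{th_up}
Under Assumption~\ref{ass}, iteration \eqref{pr} satisfies $\|z_N-z^*\|\le\|z_N-z^*\|_A\le\rho^N\|z^*\|_A$ for every $A$ and every $N\ge0$.
\end{theorem}

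\begin{proof}
Let $a=z-z'$ and $b=(\nabla f(z)-\nabla f(z'))/\sqrt\kappa$. By \citet[Theorem~2.1.12]{Nes04}, we have $\ip ab\ge\frac{\sqrt\kappa}{1+\kappa}(\|a\|^2+\|b\|^2)$, which is equivalent to $\|a-b\|\le\rho\|a+b\|$. Thus the map $w_k\mapsto\tilde w_k$ is $\rho$-Lipschitz. It sends $(I-J/\sqrt\kappa)z^*$ to $(I+J/\sqrt\kappa)z^*$, and it sends $w_k=(I-J/\sqrt\kappa)z_k$ to $(I+J/\sqrt\kappa)z_{k+1}$. As $J$ is skew-symmetric, $\|(I\pm J/\sqrt\kappa)z\|=\|z\|_A$. Hence $\|z_{k+1}-z^*\|_A\le\rho\|z_k-z^*\|_A$.
\end{proof}

\section{A random instance and its saddle point}\label{sec3}

Fix $\kappa>1$ and an integer $N\ge0$. The instance has two parameters, an integer $T\ge N+2$ and a number $\eta\in(0,1/4)$, which stay fixed as $d\to\infty$. Set $n=\lfloor\eta d\rfloor$ and $m=d-n$.

Each row index $l\in\{n+1,\dots,d\}$ receives an independent \emph{label}. A label consists of a \emph{link}, uniform on $\{1,\dots,T\}$, and an independent pair
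\[
(\beta,\alpha)=
\begin{cases}
(1,1)&\text{with probability }\eta,\\
(-1,1)&\text{with probability }\eta,\\
\bigl(0,-\tfrac{2\eta}{1-2\eta}\bigr)&\text{with probability }1-2\eta .
\end{cases}
\]
These values are chosen so that
\begin{equation}\label{mom}
\E\alpha=\E\beta=\E\alpha\beta=0 .
\end{equation}
Let $\lambda=\sqrt{T/(\eta m)}$. For $1\le k\le T$, the vectors $\alpha_k,\beta_k\in\R^d$ have entries $\lambda\alpha$ and $\lambda\beta$ on the rows of link $k$, and vanish elsewhere. With $\beta_{T+1}=0$, define the $d\times n$ matrices
\begin{equation}\label{defB}
M=\eta^{-1}[\alpha_1+\beta_2,\ \dots,\ \alpha_T+\beta_{T+1},\ 0,\dots,0],\qquad B=M+\Gamma ,
\end{equation}
where $\Gamma$ has independent $\mathcal N(0,1/d)$ entries and is independent of the labels. Write $B=[H,Z]$, where $H=[h_1,\dots,h_T]$ contains the first $T$ columns.

Let $B_1$ consist of the first $n$ rows of $B$, and $B_2$ of the others. Almost surely $B_1$ is invertible. Our instance is
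\begin{equation}\label{inst}
A=B_2B_1^{-1},\qquad F(x)=\tfrac12\|x\|^2,\qquad G(y)=\tfrac\kappa2\|y_+\|^2+\tfrac12\|y_-\|^2-\ip gy ,
\end{equation}
where $g$ consists of the last $m$ entries of $\beta_1$. It satisfies Assumption~\ref{ass}, and the graph of $A$ is $V=\range B$.

The idea is as follows. Link $k$ joins columns $k-1$ and $k$. At the saddle point, its rows of type $(1,1)$ and $(-1,1)$ lie on different quadratic pieces of $G$. This imbalance passes the solution from one column to the next with ratio $\rho$. Weights chosen without knowing the labels of link $k$ treat the two types alike, and then their contributions cancel by \eqref{mom}. The Gaussian columns $Z$ conceal the small remainder of this cancellation.

We first show that an accurate output must correlate with some link beyond $N+1$.

\begin{lemma}\label{lem_sol}
There are $T$, $\eta$ and $\gamma_0>0$, depending only on $\kappa$ and $N$, such that the following holds with probability tending to one as $d\to\infty$. Every $\hat z\in\R^d$ with
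\begin{equation}\label{uncor}
|\ip{\alpha_k}{\hat z}|\le\gamma_0\|\hat z\|,\qquad |\ip{\beta_k}{\hat z}|\le\gamma_0\|\hat z\|\qquad(N+2\le k\le T)
\end{equation}
satisfies $\|\hat z-z^*\|\ge\frac12\rho^{N+1}\|z^*\|_A>0$.
\end{lemma}

\begin{proof}
Limits below are in probability. Bounds written with $O(\cdot)$ hold with probability tending to one, with constants that depend only on $\kappa$.

Let $\phi(s)=\frac1{2\kappa}s_+^2+\frac12s_-^2$ and
\[
\Phi(u)=\tfrac12\sum_{l\le n}u_l^2+\sum_{l>n}\phi\bigl(u_l+(\beta_1)_l\bigr).
\]
This function is $1$-smooth and $\kappa^{-1}$-strongly convex, and $\max_y\mathcal L(x,y)=\Phi(x,Ax)$. Hence $u^*=(x^*,Ax^*)$ minimizes $\Phi$ on $V$, and $z^*=\nabla\Phi(u^*)$. Since $A^Ty^*=-x^*$, we also have $\|z^*\|_A^2=\|z^*\|^2+\kappa^{-1}\|u^*\|^2$.

Splitting link $k$ into its three types, write $\beta_k=a_k^+-a_k^-$ and $\alpha_k=a_k^++a_k^--a_k^0$. The vectors $a_k^+,a_k^-,a_k^0$ are nonnegative and have disjoint supports. By the law of large numbers, $\|a_k^\pm\|^2\to1$ and $\|a_k^0\|^2\to4\eta/(1-2\eta)$. Define
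\[
\bar u=\sum_{k=1}^T\rho^k(a_k^++a_k^-+\beta_{k+1}),\qquad
\bar z=(1-\rho)\sum_{k=1}^T\rho^{k-1}\bigl(\kappa^{-1/2}a_k^+-a_k^-\bigr).
\]
Then $\bar u+\beta_1=\sum_k\rho^{k-1}((1+\rho)a_k^+-(1-\rho)a_k^-)$. Because $1+\rho=\sqrt\kappa(1-\rho)$, we get $\nabla\Phi(\bar u)=\bar z$.

We check that this pair nearly satisfies the optimality conditions. The vector $\eta\sum_k\rho^kh_k\in V$ is at distance $O(\sqrt\eta)$ from $\bar u$. The Gram matrix of $\eta H$ tends to a diagonal matrix with entries at least $2$. For $k<T$,
\[
\ip{\eta h_k}{\bar z}\to(1-\rho)\rho^{k-1}\bigl[(\kappa^{-1/2}-1)+\rho(\kappa^{-1/2}+1)\bigr]=0 ,
\]
while $\ip{\eta h_T}{\bar z}=O(\rho^T)$. Given $H$ and the labels, $V\cap(\range H)^\perp$ is a uniformly random subspace of $(\range H)^\perp$ of dimension $n-T$. Therefore $\|\Pi_V\bar z\|=O(\rho^T+\sqrt\eta)$. Strong convexity on $V$ gives
\[
\|u^*-\Pi_V\bar u\|\le\kappa\|\Pi_V\nabla\Phi(\Pi_V\bar u)\|\le\kappa\bigl(\|\Pi_V\bar z\|+\|\bar u-\Pi_V\bar u\|\bigr),
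\]
and so
\begin{equation}\label{close}
\|z^*-\bar z\|\le\|u^*-\bar u\|=O(\rho^T+\sqrt\eta).
\end{equation}

Put $R^2=(1-\rho)^2(1+\kappa^{-1})/(1-\rho^2)$. In the limit, link $k$ contributes $(1-\rho^2)\rho^{2k-2}R^2$ to $\|\bar z\|^2$. It contributes the same amount to $\kappa^{-1}\|\bar u\|^2$ if $k\ge2$, and the smaller amount $2\rho^2/\kappa$ if $k=1$. For large $T$ and small $\eta$, \eqref{close} thus gives $0.9R\le\|z^*\|_A\le1.5R$ with probability tending to one.

Finally, consider the test vector
\[
w=\frac{1-\rho}{2}\sum_{k=N+2}^T\rho^{k-1}\bigl(\kappa^{-1/2}(\alpha_k+\beta_k)-(\alpha_k-\beta_k)\bigr).
\]
It differs from the part of $\bar z$ on links $k\ge N+2$ only by multiples of the $a_k^0$. Hence $\ip w{\bar z}\to(\rho^{2N+2}-\rho^{2T})R^2$ and $\|w\|\le\rho^{N+1}R+O(\sqrt\eta)$. By \eqref{uncor}, $|\ip w{\hat z}|\le2\gamma_0\|\hat z\|$. If $\|\hat z\|\le3R$, it follows that
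\[
\|\hat z-\bar z\|\ge\bigl(\ip w{\bar z}-6\gamma_0R\bigr)/\|w\| .
\]
For large $T$ and small $\eta,\gamma_0$, this and \eqref{close} give $\|\hat z-z^*\|\ge0.9\rho^{N+1}R$. The same bound is obvious if $\|\hat z\|>3R$. Since $0.9/1.5>1/2$, the lemma follows.
\end{proof}

\section{Lower bound for randomized methods}\label{sec4}

From now on, $T$, $\eta$ and $\gamma_0$ are those of Lemma~\ref{lem_sol}. The letter $C$ and the notation $O(\cdot)$ involve constants that depend only on $\kappa$ and $N$. For every assignment of labels, the entries of $M$ are at most $C/\sqrt d$ in modulus, and $\|M\|_F\le C$.

We write \emph{w.h.p.} for ``with probability at least $1-e^{-cd}$ for all large $d$''. Here $c>0$ and the threshold for $d$ may depend on the stated tolerances. They never depend on a method, its weights or its history.

To \emph{reveal} a link is to disclose its rows and their labels. For $0\le t\le N$, let $\pi_t$ be the conditional law of the labels after links $1,\dots,t+1$ have been revealed. Under $\pi_t$ the labels remain independent, and \eqref{mom} holds within each unrevealed link.

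We first analyse one solve with a fresh matrix. We then show that the matrix behaves almost like a fresh one after adaptive solves, and we conclude by induction over the rounds.

\subsection{One solve}

\begin{lemma}\label{lem_conc}
Fix $L,\gamma>0$. Let the labels have law $\pi_t$, and let $B$ be given by \eqref{defB}. Let $K$ be a deterministic symmetric matrix with $\|K\|\le L$, and let $\mathcal V\subset\R^d$ be a deterministic subspace. Then w.h.p., for all $k$ with $t+2\le k\le T$:
\begin{itemize}
\item[(i)] $|\ip{h_k}{Kh_j}|\le\gamma$ and $|\ip{\alpha_k}{Kh_j}|\le\gamma$ for all $j\le T$ with $j\ne k$;
\item[(ii)] $\|\Pi_{\mathcal V}a\|\le C\sqrt{\dim\mathcal V/d}+\gamma$ for $a\in\{h_k,\alpha_k,\beta_k\}$;
\item[(iii)] $H^TKH\succeq(\tr K/d-\gamma)I$ if $K\succeq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a$ be one of the vectors $h_j,\alpha_j,\beta_j$, or a sum or difference of two of them. Then $\sqrt d\,a$ has independent entries with bounded means and bounded subgaussian norms. The Hanson--Wright inequality \citep{RV13} for the centered part, and Hoeffding's inequality for the linear part, give
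\[
\mathbb P\bigl(|\ip a{Ka}-\E\ip a{Ka}|>\gamma\bigr)\le4\exp\bigl(-C^{-1}d\min\{\gamma^2/L^2,\gamma/L\}\bigr).
\]
The same holds with $\Pi_{\mathcal V}$ in place of $K$ and $L=1$. By polarization it remains to compute expectations.

For $k\ge t+2$, the entries of $h_k$, $\alpha_k$ and $\beta_k$ are centered, with variance at most $C/d$. This gives (ii). In (i), products of entries from different rows therefore have mean zero. Within a row, the only possible contribution is a multiple of $\E\alpha\beta$ from an unrevealed link, which vanishes. For (iii), note that $\E[H^TKH]\succeq(\tr K/d)I$ because of the Gaussian part of $H$.
\end{proof}

The next lemma is the central estimate. Its constants do not depend on the conditioning of $W$.

\begin{lemma}\label{lem_one}
For every $\varepsilon>0$ there is $\theta>0$ with the following property. Let $B$ be as in Lemma~\ref{lem_conc}. Let $W\succeq0$ be a deterministic $d\times d$ matrix of rank at least $n$. Let $\mathcal R\subset\R^d$ and $X\subset\R^n$ be deterministic subspaces of dimension at most $\sqrt d$, with $\|\Pi_Xe_k\|\le\theta$ for $t+2\le k\le T$. Then w.h.p. all pairs $(\xi,v)$ such that
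\begin{equation}\label{rel}
v+WB\xi\in\mathcal R,\qquad B^Tv\in X
\end{equation}
satisfy, for $t+2\le k\le T$,
\[
\textup{(a)}\quad|\xi_k|\le\varepsilon\|\xi\|,\qquad\qquad\textup{(b)}\quad|\ip{\alpha_k}v|\le\varepsilon\|v\| .
\]
\end{lemma}

\begin{proof}
Write $B\xi=H\xi_H+Z\xi_Z$. Let $X'$ be the projection of $X$ onto the last $n-T$ coordinates, so that $Z^Tv\in X'$. Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W$. Multiplying $W$ and $v$ by the same positive number changes neither \eqref{rel} nor the conclusions.

Fix $\delta\in(0,1/4)$, and let $L$ denote constants that may also depend on $\delta$. We use the following fact \citep[Corollary~5.35]{Ver12}. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-r,\sqrt a+\sqrt b+r]$ with probability at least $1-2e^{-r^2/2}$. Thus $\|B\|\le C$ w.h.p. Moreover, consider a compression of $Z$ or $Z^T$ between fixed subspaces. If the dimension of its target exceeds that of its domain by at least $\delta n/2$, it is w.h.p. bounded below by $1/L$.

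Since $Z$ is independent of $H$ and of the labels, Lemma~\ref{lem_conc} applies to matrices and subspaces that are functions of $Z$. We work on the intersection of the finitely many events used below. None of them depends on the pair $(\xi,v)$.

\smallskip
\emph{Proof of (a).} Let $s=\lfloor(1-\delta)n\rfloor$, and let $S$ be spanned by the first $s$ eigenvectors of $W$. View $Z_S=\Pi_SZ$ as an $s\times(n-T)$ matrix. There is $L_0=L_0(\delta)$ such that $Z_SZ_S^T\succeq I/L_0$ w.h.p. Rescale $W$ so that $w_s=L_0$.

By \eqref{rel}, $v$ lies within distance $L_0\|B\xi\|$ of $S+\mathcal R$. The map $\Pi_{X'^\perp}Z^T$ annihilates $v$, has bounded norm, and is bounded below on $S+\mathcal R$. Consequently
\begin{equation}\label{vxi}
\|v\|\le L\|\xi\| .
\end{equation}

Introduce the regularized matrix $K=(I+WZZ^T)^{-1}W$. It is symmetric and positive semidefinite, and
\begin{equation}\label{var}
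\ip h{Kh}=\min_{\zeta}\ \bigl\{\ip{h+Z\zeta}{W(h+Z\zeta)}+\|\zeta\|^2\bigr\}.
\end{equation}
We draw three consequences from \eqref{var}. First, $Z^TKZ\preceq I$, by taking $\zeta=-\zeta_0$ when $h=Z\zeta_0$. Second, $\|K\|\le L$, by taking $\zeta$ with $\Pi_S(h+Z\zeta)=0$ and $\|\zeta\|\le\sqrt{L_0}\|h\|$. Third, $W\succeq L_0\Pi_S$ implies
\[
\tr K\ge\tr\bigl(I/L_0+Z_SZ_S^T\bigr)^{-1}\ge\tfrac12\tr(Z_SZ_S^T)^{-1}.
\]
A diagonal entry of $(Z_SZ_S^T)^{-1}$ is the inverse squared distance of one row of $Z_S$ from the span of the others. It is distributed as $d/\chi^2_{n-T-s+1}$, so w.h.p. all these entries are at least $d/(2\delta n)$. Hence $\tr K/d\ge1/(6\delta)$, and Lemma~\ref{lem_conc}(iii) gives
\begin{equation}\label{tau}
\tau:=\ip{h_k}{Kh_k}\ge1/(8\delta).
\end{equation}

Adding $WZZ^Tv$ to the first relation in \eqref{rel}, we find
\[
v+KB\xi\in\mathcal V:=(I+WZZ^T)^{-1}(\mathcal R+WZX').
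\]
The space $\mathcal V$ is a function of $Z$ and has dimension at most $2\sqrt d$. For any fixed $\gamma>0$, Lemma~\ref{lem_conc}(ii) and \eqref{vxi} therefore give $|\ip{h_k}{v+KB\xi}|\le L\gamma\|\xi\|$. On the other hand,
\[
\ip{h_k}{v+KB\xi}=\ip{e_k}{B^Tv}+\tau\xi_k+\sum_{j\le T,\,j\ne k}\xi_j\ip{h_k}{Kh_j}+\ip{h_k}{KZ\xi_Z}.
\]
In modulus, the first term is at most $\theta\|B^Tv\|\le L\theta\|\xi\|$. The sum is at most $T\gamma\|\xi\|$, by Lemma~\ref{lem_conc}(i). The last term is at most $\sqrt\tau\|\xi\|$, because $Z^TKZ\preceq I$. Thus
\[
\tau|\xi_k|\le\bigl(\sqrt\tau+L(\theta+\gamma)\bigr)\|\xi\| .
\]
Choose $\delta$ with $\sqrt{32\delta}\le\varepsilon$, and then $\theta,\gamma$ with $L(\theta+\gamma)\le1/2$. By \eqref{tau}, $|\xi_k|\le2\tau^{-1/2}\|\xi\|\le\varepsilon\|\xi\|$.

\smallskip
\emph{Proof of (b).} We start again with a new $\delta$. Let $s=\lceil(1+\delta)n\rceil$, and let $S$ be spanned by the first $s$ eigenvectors of $W$.

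Suppose first that $w_s=0$. Then $v$ belongs to $\{v'\in S+\mathcal R: Z^Tv'\in X'\}$. This space is a function of $Z$. Its dimension is at most $2\delta n$ for large $d$, since $Z^T$ almost surely maps $S$ onto $\R^{n-T}$. Lemma~\ref{lem_conc}(ii) gives $|\ip{\alpha_k}v|\le C\sqrt\delta\|v\|$, which suffices for small $\delta$.

Otherwise, rescale $W$ so that $w_s=1$. Let $S'$ be the orthogonal complement of $(W|_S)^{-1}\Pi_S\mathcal R$ in $S$. By \eqref{rel}, $\|\Pi_{S'}B\xi\|\le\|v\|$. Let $\Pi'$ project onto the orthogonal complement of $\range(\Pi_{S'}Z)$ in $S'$. Then $\tr\Pi'\ge\delta n/2$ and $\|\Pi'H\xi_H\|\le\|v\|$, so Lemma~\ref{lem_conc}(iii) yields $\|\xi_H\|\le L\|v\|$. As $\Pi_{S'}Z$ is bounded below, we conclude that
\begin{equation}\label{xiv}
\|\xi\|\le L\|v\| .
\end{equation}

Now let $K_0=W-WZ(Z^TWZ)^{-1}Z^TW$. Its quadratic form is \eqref{var} without the term $\|\zeta\|^2$. The vectors $h$ with $\Pi_Sh\in\range(\Pi_SZ)$ form a subspace of codimension at most $2\delta n$. For such $h$ there is $\zeta$ with $\Pi_S(h+Z\zeta)=0$ and $\|\zeta\|\le L\|h\|$, whence $\ip h{K_0h}\le L\|h\|^2$. By the min-max principle, the eigenvectors of $K_0$ with eigenvalues above this $L$ span a space $\mathcal V_1$ of dimension at most $2\delta n$. The matrix $K_1=K_0\Pi_{\mathcal V_1^\perp}$ is symmetric, with $\|K_1\|\le L$.

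Apply $I-WZ(Z^TWZ)^{-1}Z^T$ to the first relation in \eqref{rel}, and use $Z^Tv\in X'$. This eliminates $\xi_Z$. It shows that $v+K_0H\xi_H$ lies in a space $\mathcal V_0$ that is a function of $Z$ and has dimension at most $2\sqrt d$. Hence
\[
v=\Pi_{\mathcal V_1}v-K_1H\xi_H+v_0,\qquad v_0\in\Pi_{\mathcal V_1^\perp}\mathcal V_0 ,
\]
and $\|v_0\|\le L\|v\|$ by \eqref{xiv}. Take the inner product with $\alpha_k$. Use Lemma~\ref{lem_conc}(ii) for the first and third terms, and Lemma~\ref{lem_conc}(i) with \eqref{xiv} for the second. For any fixed $\gamma>0$ we obtain
\[
|\ip{\alpha_k}v|\le C\sqrt\delta\|v\|+L|\xi_k|+L\gamma\|v\| .
\]
For small $\theta$, part (a) with $\gamma$ in place of $\varepsilon$ gives $|\xi_k|\le\gamma\|\xi\|\le L\gamma\|v\|$. Choosing $\delta$, then $\gamma$, then $\theta$ proves (b).
\end{proof}

\subsection{The matrix after adaptive solves}

Fix a deterministic $N$-round method. For a query \eqref{solve}, put $W=\operatorname{diag}(P,Q)$ and $b=(p,q)$. The answer $u=(x,Ax)$ and its residual $v$ satisfy
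\begin{equation}\label{ans}
\xi=(B^TWB)^{-1}B^Tb,\qquad u=B\xi,\qquad v=b-Wu,\qquad B^Tv=0 .
\end{equation}
Let $\mathcal F_t$ be generated by all pairs $(\xi_j,u_j)$ from the first $t$ rounds and by the revealed links $1,\dots,t+1$. Here $j$ counts individual right-hand sides. This $\sigma$-field contains everything the method knows after round $t$, including $G$. Let $X_t$ and $Y_t$ be the spans of the corresponding $\xi_j$ and $v_j$. Their dimensions are at most $Nd^{1/3}$. The matrix $B$ lies in the $\mathcal F_t$-measurable affine space
\[
\mathcal A_t=\{\tilde B\in\R^{d\times n}:\ \tilde B\xi_j=u_j,\ \tilde B^Tv_j=0\ \text{ for all these } j\}.
\]

\begin{lemma}\label{lem_post}
Let $\omega$ denote the labels. Given $\mathcal F_t$, the pair $(\omega,B)$ has a density proportional to
\[
\pi_t(\omega)\exp\bigl(-\tfrac d2\|B-M(\omega)\|_F^2\bigr)\,\Delta(B),\qquad
\Delta(B)=\prod_j\det(B^TW_jB)^{\sigma_j},
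\]
with respect to counting measure times Lebesgue measure on $\mathcal A_t$. The exponents $\sigma_j\in\{0,\frac12,1\}$ are $\mathcal F_t$-measurable.
\end{lemma}

\begin{proof}
The claim holds for $t=0$, and revealing a link only conditions the factor $\pi_t$. We process the right-hand sides one at a time. Let $X,Y$ be the current spans, and let $(W,b)$ be the next query.

In an orthonormal basis adapted to $X\oplus X^\perp$, the current affine space consists of the matrices $[U,D]$. Here $U$ is known and $D:X^\perp\to Y^\perp$ is arbitrary. Put
\[
E=I-WU(U^TWU)^{-1}U^T,\qquad W'=\Pi_{Y^\perp}EW|_{Y^\perp}\succeq0,\qquad b'=\Pi_{Y^\perp}Eb .
\]
Eliminate the $X$-component of $\xi$ from \eqref{ans}. The new information is then equivalent to the pair $\xi'=\Pi_{X^\perp}\xi$, $u'=D\xi'$, which is determined by
\[
D^Tv'=0,\qquad v'=b'-W'u'=\Pi_{Y^\perp}v .
\]
The Schur complement formula gives
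\begin{equation}\label{schur}
\det(B^TWB)=\det(U^TWU)\det(D^TW'D).
\end{equation}
This polynomial in $D$ is positive at the true matrix, and hence for almost every $D$. In particular, $\rank W'\ge n':=\dim X^\perp$. It remains to disintegrate Lebesgue measure along the map $D\mapsto(\xi',u')$. There are three cases.

If $b'=0$, then $\xi'=0$ and $v'=0$. Nothing changes, and $\sigma=0$.

Next suppose that $b'\ne0$, and that $\rank W'>n'$ or $b'\notin\range W'$. Then $\xi'\ne0$ and $v'\ne0$ for almost every $D$. Writing $\boldsymbol\delta$ for the Dirac distribution, insert the identity
\[
1=\det(D^TW'D)\int\boldsymbol\delta\bigl(D^T(b'-W'D\xi')\bigr)\,\mathrm d\xi'
\]
into an integral over $D$, and integrate over $D$ first. For fixed $\xi'$, split $D$ into $u'=D\xi'$ and its restriction $D'$ to $\xi'^\perp$. Then
\[
\mathrm dD=\|\xi'\|^{-\dim Y^\perp}\mathrm du'\,\mathrm dD',\qquad
\boldsymbol\delta(D^Tv')=\|\xi'\|\,\boldsymbol\delta(\ip{u'}{v'})\,\boldsymbol\delta(D'^Tv').
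\]
These steps are instances of the coarea formula. It applies because $(u',D')\mapsto(\ip{u'}{v'},D'^Tv')$ is a submersion at its zeros with $v'\ne0$. Indeed, if $\ip{u'}{v'}$ and its gradient $b'-2W'u'$ both vanished, then $\ip{u'}{W'u'}=0$ and so $b'=0$. For fixed $(\xi',u')$, the factor $\boldsymbol\delta(D'^Tv')$ is a multiple of Lebesgue measure on the new affine space. The only other factor depending on $D'$ is the determinant. So $\sigma=1$.

In the remaining case, $W'=\Lambda^T\Lambda$ and $b'=\Lambda^Ta$, where $\Lambda$ has $n'$ independent rows and $a\ne0$. The equation becomes $\Lambda D\xi'=a$, and $v'=0$. The same splitting, applied to the identity $1=|\det\Lambda D|\int\boldsymbol\delta(\Lambda D\xi'-a)\,\mathrm d\xi'$, leaves $D'$ free. It produces the factor $|\det\Lambda D|=\det(D^TW'D)^{1/2}$. So $\sigma=\frac12$.
\end{proof}

The determinants fluctuate little, whatever the weights are.

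\begin{lemma}\label{lem_det}
Let $T\le n'\le m'\le d$. Let $D$ be the sum of an $m'\times n'$ matrix with independent $\mathcal N(0,1/d)$ entries and an independent matrix of rank at most $T$ and norm at most $C$. Let $W'\succeq0$ be deterministic, with rank at least $n'$, and put $\Theta=\det(D^TW'D)$. For every integer $1\le r\le d$,
\[
\log\|\Theta\|_{L^r}-\E\log\Theta\le Cr\log d .
\]
\end{lemma}

\begin{proof}
After a rotation, $W'$ is diagonal. By the Cauchy--Binet formula, $\Theta$ is a constant multiple of a convex combination of the variables $\Theta_I=\det(\sqrt d\,D_I)^2$. Here $D_I$ runs over the $n'\times n'$ submatrices of $D$.

Condition on the low-rank summand, and rotate the columns so that only the last $T$ have nonzero mean. Then $\Theta_I$ is the product of the squared distances of each column of $\sqrt d\,D_I$ from the span of the preceding ones. Conditionally on the preceding columns, these are $\chi^2$ variables with $i=n',\dots,1$ degrees of freedom. They are central for $i>T$, and have noncentrality at most $Cd$ for $i\le T$.

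For a central variable, $\|\chi_i^2\|_{L^r}\le i+2r\le ie^{2r/i}$ and $\E\log\chi_i^2\ge\log i-2/i$. The $T$ noncentral variables dominate the central ones stochastically, and their $L^r$ norms are at most $Cd$. Therefore, for every $I$,
\[
\log\|\Theta_I\|_{L^r}\le\log n'!+Cr\log d,\qquad\E\log\Theta_I\ge\log n'!-C\log d .
\]
Both bounds pass to convex combinations, by Minkowski's inequality and concavity of the logarithm.
\end{proof}

We compare the conditional law with a simpler law $\nu_t$. Draw labels from $\pi_t$ and a fresh Gaussian matrix, form $B'$ as in \eqref{defB}, and project $B'$ orthogonally onto $\mathcal A_t$. Thus, under $\nu_t$,
\begin{equation}\label{ref}
B=B_0+\Pi_{Y_t^\perp}B'\Pi_{X_t^\perp},
\end{equation}
where $B_0=B\Pi_{X_t}$ is $\mathcal F_t$-measurable.

Fix $C_0$ such that the original matrix satisfies $\|B\|\le C_0$ w.h.p. For $\theta\in(0,1)$, call the history at time $t$ \emph{$\theta$-good} if $\|B_0\|\le C_0$ and
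\begin{equation}\label{good}
\|\Pi_{X_t}e_k\|\le\theta\quad(t+1\le k\le T),\qquad\|\Pi_{Y_t}\alpha_{t+1}\|\le\theta .
\end{equation}
This event belongs to $\mathcal F_t$.

\begin{lemma}\label{lem_change}
If the history at time $t$ is $\theta$-good, then every event $\mathcal E$ concerning $(\omega,B)$, which may depend on that history, satisfies
\[
\mathbb P(\mathcal E\mid\mathcal F_t)\le\exp\bigl(C\theta d+Cd^{2/3}\log d\bigr)\,\nu_t(\mathcal E)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $X=X_t$ and $Y=Y_t$, and take expectations under $\nu_t$. By Lemma~\ref{lem_post}, the density of the conditional law with respect to $\nu_t$ is proportional to $e^{-d\Psi(\omega)/2}\Delta(B)$, where
\[
\Psi=\|B_0-M\Pi_X\|_F^2+\|\Pi_YM\Pi_{X^\perp}\|_F^2
\]
is the squared distance from $M$ to $\mathcal A_t$. Apply the Cauchy--Schwarz inequality to the integral over $\mathcal E$, and Jensen's inequality to the normalizing constant. This gives
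\begin{equation}\label{cs}
\mathbb P(\mathcal E\mid\mathcal F_t)\le\exp\Bigl(\tfrac d2(\E\Psi-\min\Psi)+\log\|\Delta\|_{L^2}-\E\log\Delta\Bigr)\nu_t(\mathcal E)^{1/2},
\end{equation}
where the minimum is over the support of $\pi_t$.

Suppose that $\Delta$ has $r\le Nd^{1/3}$ factors. By \eqref{schur}, used with the present $X$ and $Y$, each determinant is a constant multiple of a variable as in Lemma~\ref{lem_det}. H\"older's inequality with exponent $2r$ gives
\[
\log\|\Delta\|_{L^2}-\E\log\Delta\le Cr^2\log d\le Cd^{2/3}\log d .
\]

To treat $\Psi$, write $M=M_1+M_2$, where $M_1$ contains the rows of the revealed links. The matrix $M_2$ is supported on columns $t+1,\dots,T$. By \eqref{good}, $M_2\Pi_X$ has norm $O(\theta)$, and its rank is at most $T$. Since $\|B_0\|\le C_0$, removing this matrix from both terms of $\Psi$ costs $O(\theta)$. Hence
\[
\Psi=\text{const}+2\ip{\Pi_YM_1\Pi_{X^\perp}}{M_2}+\|\Pi_YM_2\|_F^2+O(\theta),
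\]
where the constant is $\mathcal F_t$-measurable. The matrices $M_1$ and $M_2$ share only column $t+1$. Using \eqref{good} again, we obtain
\[
\ip{\Pi_YM_1\Pi_{X^\perp}}{M_2}=\ip{\Pi_YM_1}{M_2}+O(\theta)=\eta^{-2}\ip{\Pi_Y\alpha_{t+1}}{\beta_{t+2}}+O(\theta)=O(\theta).
\]
Each column of $M_2$ has independent centered entries of variance at most $C/d$, so $\E\|\Pi_YM_2\|_F^2\le C\dim Y/d$. Thus $\E\Psi-\min\Psi\le C\theta+Cd^{-2/3}$, and \eqref{cs} gives the result.
\end{proof}

\subsection{The main result}

\begin{lemma}\label{lem_hide}
The output of any deterministic $N$-round method on instance \eqref{inst} satisfies \eqref{uncor} w.h.p.
\end{lemma}

\begin{proof}
We choose thresholds $\theta_N\ge\dots\ge\theta_0>0$ backwards, independently of the method and of $d$.

The output $\hat z$ is $\mathcal F_N$-measurable. By Lemma~\ref{lem_conc}(ii), applied to its span, \eqref{uncor} fails with $\nu_N$-probability at most $e^{-cd}$. Choose $\theta_N\in(0,1)$ with $C\theta_N\le c/4$, where $C$ is the constant of Lemma~\ref{lem_change}. Then \eqref{uncor} holds w.h.p. conditionally on any $\theta_N$-good history.

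Suppose that $\theta_{t+1}$ has been chosen, with $t<N$. Put $\varepsilon=\theta_{t+1}/2$, and let $\theta\le\varepsilon$ be supplied by Lemma~\ref{lem_one}. Fix a $\theta$-good history at time $t$. It determines the weight $W$ and the right-hand sides of round $t+1$. Let $\mathcal R$ be the sum of the span of these right-hand sides and
\[
Y_t+WY_t+W\range B_0 .
\]
Its dimension is at most $4Nd^{1/3}\le\sqrt d$ for large $d$.

Work under $\nu_t$. Let $(\xi,v)$ be given by \eqref{ans} for any linear combination of the new right-hand sides. Put $\xi'=\Pi_{X_t^\perp}\xi$ and $v'=\Pi_{Y_t^\perp}v$. By \eqref{ref}, we have $B\xi-B'\xi'\in\range B_0+Y_t$ and $\Pi_{X_t^\perp}B'^Tv'=\Pi_{X_t^\perp}B^Tv=0$. Therefore
\[
v'+WB'\xi'\in\mathcal R,\qquad B'^Tv'\in X_t .
\]
These are the relations \eqref{rel} for the fresh matrix $B'$. The vectors $\xi'$ fill $X_{t+1}\cap X_t^\perp$, and the vectors $v'$ fill $Y_{t+1}\cap Y_t^\perp$. Moreover, $\|\Pi_{Y_t}\alpha_{t+2}\|\le\varepsilon$ w.h.p. by Lemma~\ref{lem_conc}(ii). Lemma~\ref{lem_one} now shows that, with $\nu_t$-probability at least $1-e^{-c'd}$,
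\[
\|\Pi_{X_{t+1}}e_k\|\le\theta+\varepsilon\le\theta_{t+1}\quad(t+2\le k\le T),\qquad
\|\Pi_{Y_{t+1}}\alpha_{t+2}\|\le2\varepsilon=\theta_{t+1}.
\]
Choose $\theta_t\le\theta$ with $C\theta_t\le c'/4$. By Lemma~\ref{lem_change}, these inequalities hold w.h.p. under the true law, conditionally on any $\theta_t$-good history.

The history at time $0$ is $\theta_0$-good, since $X_0$ and $Y_0$ are trivial. The norm condition holds at all times on the event $\|B\|\le C_0$. A union bound over the $N$ rounds completes the proof.
\end{proof}

\begin{theorem}\label{th_main}
Let $\kappa>1$, $N\ge0$ and $\epsilon\in(0,1)$. For every sufficiently large $d$, there are $m,n$ with $m+n=d$ and a random instance of the form \eqref{inst}, satisfying Assumption~\ref{ass}, with the following property. For every randomized $N$-round method in the sense of Definition~\ref{def}, with probability at least $1-\epsilon$ over the instance and the seed,
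\[
\|\hat z-z^*\|\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{N+1}\|z^*\|_A>0 .
\]
In particular, for each such method there is a fixed instance on which this bound holds with probability at least $1-\epsilon$ over the seed.
\end{theorem}

\begin{proof}
For each value of the seed the method is deterministic, and the estimate of Lemma~\ref{lem_hide} is uniform over deterministic methods. Combine it with Lemma~\ref{lem_sol} and average over the seed. The last assertion follows from Fubini's theorem.
\end{proof}

\begin{corollary}\label{cor}
Let $L>0$ and $N\ge0$. In sufficiently large dimension there is a random instance of \eqref{ques}, with $F$ and $G$ convex and $L$-smooth, on which every randomized $N$-round method satisfies, with probability at least $1/2$,
\[
\mathcal L(\hat x,y^*)-\mathcal L(x^*,\hat y)\ge\frac{L\|z^*\|^2}{60\,(2N+3)^2}>0 .
\]
\end{corollary}

\begin{proof}
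Take $\kappa=(2N+3)^2$, so that $\rho^{N+1}=(\frac{N+1}{N+2})^{N+1}\ge1/e$. By strong convexity and Theorem~\ref{th_main}, the gap is at least $\frac12\|\hat z-z^*\|^2\ge\|z^*\|^2/(8e^2)$. Multiply $\mathcal L$ by $L/\kappa$. This changes neither the saddle point nor the class of methods.
\end{proof}

\begin{remark}
By Theorems~\ref{th_up} and~\ref{th_main}, the least number of rounds that guarantees relative error $\varepsilon$ in all dimensions, with probability at least $2/3$, is
\[
\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(\sqrt\kappa).
\]
For large $\kappa$ the leading term is about $\frac12\sqrt\kappa\log(1/\varepsilon)$. So the order $\sqrt\kappa\log(1/\varepsilon)$ obtained by \citet{HF25} is optimal among dimension-free guarantees, even when each iteration may use a new linear system and randomization.
\end{remark}

\begin{remark}
The failure probability in Lemma~\ref{lem_hide} is exponentially small, and the event in Lemma~\ref{lem_sol} does not depend on the method. By a union bound, Theorem~\ref{th_main} remains true if the method also receives $cd$ bits of advice that depend arbitrarily on $A$, where $c=c(\kappa,N)>0$ is small. Such advice can encode step sizes tuned to the instance, or the best of exponentially many random seeds.
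\end{remark}

\section{Conclusion and perspective}\label{sec5}

For strongly convex-strongly concave bilinear saddle point problems, the optimal dimension-free rate per round of black-box solves is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. One fixed matrix attains it. Arbitrary adaptive weights, exact arithmetic, randomization and many simultaneous right-hand sides do not improve it, even for a separable piecewise quadratic objective.

The result has two restrictions. First, the tolerances in Lemma~\ref{lem_hide} shrink rapidly from round to round, and we obtain no polynomial bound on the dimension in terms of $N$ and $\kappa$. The theorem therefore does not exclude a better dependence on $\kappa$ at the price of factors that grow with $d$, even logarithmically. Second, methods that inspect the whole matrix or its factorization, or that use several different weights within one round, lie outside Definition~\ref{def}. It would be interesting to know whether the bound persists in polynomial dimension, and whether solving with many different weights in parallel can reduce the number of rounds.

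\end{document}
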